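\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cV}{\mathcal{V}}

\title{Solution independence forces exhaustive search\\ in three models of refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether solution independence makes it necessary to
spend work on nearly every candidate solution. We prove that it does for three
ways of certifying unsatisfiability: constant-depth circuits, monotone
circuits, and semidefinite relaxations that treat each constraint separately
and pay for both their size and the magnitude of their certificates. Consider
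a random system with $N$ candidates and $N^{o(1)}$ independently sampled
constraints, of which each candidate violates polylogarithmically many in
expectation. If all but $N^{1+o(1)}$ pairs of candidates are independent up to
a sufficiently small inverse polylogarithmic error, then refutation with
constant probability costs at least $N^{1-\varepsilon}$ in each model. For
dominating sets of size $k=\lfloor\ln n\rfloor$ in critical random graphs and
hypergraphs, we prove the bound $n^{k-O(\ln\ln n)}$ in the same models, which
exhaustive search matches up to the implied constant.
\end{abstract}

\section{Introduction}

Exhaustive search is the one method that applies to every finite search
problem. To show that there is no solution, it rejects the candidates one at a
time. A faster method must reject many candidates for a common reason, and it
is natural to expect that no such reason exists when the candidates succeed or
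fail independently.

Recently, this expectation has been developed into a research program. Xu and
Zhou \cite{XZ}, Li et al.\ \cite{Li}, Zhou \cite{Zhou} and Fang et al.\
\cite{Fang} studied random instances whose answer is reversed by a small local
change. Zhou, Wang, Wang and Xu \cite{ZWWX} identified their common feature as
\emph{solution independence}: two candidates are both solutions with nearly
the product of their separate probabilities. They proposed that this property
is what makes exhaustive search unavoidable. Their main example is the search
for a dominating set of size $k=\ln n$ in a random hypergraph, and their
theorem states that an induced subgraph on $n^c$ vertices, $c<1$, does not
determine the answer.

That theorem concerns how much of the input must be read. The input has
polynomial length, whereas there are $n^{(1-o(1))\ln n}$ candidates, so no
bound on reading can reach the scale of exhaustive search. Reaching it for all
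algorithms would separate P from NP. The question that can be attacked is
whether solution independence forces exhaustive search on broad classes of
methods that see the whole input.

A simple picture shows why it should. Think of $N$ boxes and a small stock of
locks, where each lock holds many boxes shut and each box is held by a few
locks. Boxes are candidates, and the locks on a box are the constraints it
violates. Independence says that two boxes rarely share many locks. Hence a
small number $t$ of the locks on a box almost identifies it. Now choose a box
at random and remove its locks one at a time. A correct method must eventually
stop reporting that all boxes are shut. However, a method of cost well below
$N$ cannot watch the identifying sets of most boxes. We show that its response
to the removals is essentially a polynomial of degree $O(t)$, and that such a
response cannot bring about the required change.

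It is worth placing this beside the known lower bounds. Subexponential
algorithms for $k$-SAT were announced in 2026 (see the account in \cite{Chu}),
which makes unconditional evidence for exhaustive search more valuable. For
constant-depth circuits, Rossman \cite{Ros08} and Amano \cite{Ama} treated
cliques and hypercliques. Choudhury et al.\ \cite{CLSS} proved monotone and
constant-depth bounds for orthogonal vectors, and Chukhin \cite{Chu} obtained
the worst-case constant-depth bound $n^{k-\varepsilon}$ for dominating sets of
fixed size $k$. For semidefinite extended formulations, Lee, Raghavendra and
Steurer \cite{LRS} proved the first superpolynomial bounds for explicit
problems, and exponential bounds followed in \cite{OAI,KL,BI}. For random
constraint satisfaction problems there are bounds for sum-of-squares
\cite{KMOW}, for linear extended formulations \cite{BR}, and, through
correlations between planted solutions, for statistical algorithms and convex
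programs of small dimension \cite{FPV}.

In this paper, we derive the full exponent of exhaustive search on random
instances from a quantitative form of solution independence, with no
structural assumption on the constraints. The main work is the semidefinite
case, where the feasible region may depend on the instance. The two circuit
bounds adapt existing methods, which are credited where they are used.

\section{Random instances and three kinds of refuters}

Let $X$ be a set of $N$ \textbf{candidates}. A \textbf{constraint} is a subset
$C\subseteq X$, possibly carrying a label, and $x$ \textbf{violates} $C$ if
$x\notin C$. An instance is a list of constraints, and a solution is a
candidate that violates none of them.

\subsection{Random constraint systems: Solution independence}

Fix a finite family of constraints and numbers $p_C\in[0,1/2]$. A
\textbf{random constraint system} contains each $C$ independently with
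probability $p_C$. It is encoded by one bit for each $C$, equal to $1$ if $C$
is present. As in \cite{ZWWX}, dependence is measured by the ratio
\begin{equation}\label{eq:ratio}
\rho(x,y)=\frac{\Pr(x,y\text{ are solutions})}
{\Pr(x\text{ is a solution})\Pr(y\text{ is a solution})}
=\prod_{C:\,x,y\notin C}\frac1{1-p_C}.
\end{equation}

\subsection{The dominating set problem: Dependent constraints}

Fix $d\ge2$. The hypergraph $G_d(n,p)$ contains each $d$-subset of an $n$-set
$V$ independently with probability $p$. Let $N[u]$ consist of $u$ and the
vertices sharing a hyperedge with it. The candidates are the $k$-subsets
$S\subseteq V$, where $k=\lfloor\ln n\rfloor$, and each vertex $u$ imposes the
constraint $S\cap N[u]\neq\varnothing$, labelled by $(u,N[u])$. The solutions
are the dominating sets of size $k$. A vertex outside $S$ is undominated with
probability $(1-p)^M$, where
\[
M=\binom{n-1}{d-1}-\binom{n-1-k}{d-1}.
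\]
The critical value of $p$ in \cite{Zhou,ZWWX} has
$(1-p)^M=(1+o(1))\ln^2n/n$. We encode a hypergraph by one bit for each
$d$-set, equal to $1$ if it is \emph{absent}. In both encodings, turning a bit
off never destroys a solution.

\subsection{Refuters and their cost}

A refuter certifies that some instances have no solution. It may fail to
refute an unsatisfiable instance, but it never refutes a satisfiable one.

\begin{definition}\label{def:sdp}
A \textbf{semidefinite relaxation of size $r$} assigns to every possible
constraint $C$, including the trivial constraint $X$, real symmetric
$r\times r$ matrices $Q_C(x)$, $x\in X$. We require that $Q_C(x)\succeq0$ for
$x\in C$, and that $\{Q_C(x):x\notin C\}$ spans a space of dimension at most
$r$. List an instance as $C_1,\dots,C_m$, with the trivial constraint
included. It is \textbf{refuted with weight $W\ge1$} if there are
$P_1,\dots,P_m\succeq0$ such that, for all $x\in X$ and all $i$,
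\[
\sum_{j=1}^m\Tr P_jQ_{C_j}(x)=-1,\qquad |\Tr P_iQ_{C_i}(x)|\le W .
\]
\end{definition}

The $P_j$ may depend arbitrarily on the whole instance, and the $Q_C$ need not
be efficiently computable. For example, a level of the Lasserre hierarchy with
at most $r$ moment variables has this form: $Q_X$ is the moment matrix and the
other $Q_C$ are the localizing matrices.

\begin{definition}
Fix an integer $\ell\ge3$. A \textbf{refuter of cost $\chi\ge1$} is one of the
following:
\begin{enumerate}
\item[(a)] a semidefinite relaxation of size $r$, used with weight $W$, where
$rW^2\le\chi$;
\item[(b)] a depth-$\ell$ circuit of unbounded fan-in AND and OR gates, with
negations at the inputs and at most $\chi$ wires;
\item[(c)] a monotone circuit of any depth with at most $\chi$ gates of fan-in
two.
\end{enumerate}
A circuit refutes an instance by outputting $1$, and must output $0$ on every
satisfiable instance.
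\end{definition}

All three can perform exhaustive search. A circuit takes the AND, over all
candidates, of the statement that some constraint is violated. For a
relaxation, let $v(x)$ count the constraints violated by $x$, and take
$Q_X(x)=e_xe_x^{\mathsf T}$ and the scalar blocks
$Q_C(x)=-\mathbf 1_{x\notin C}$, padded with zeros. The multipliers
$\operatorname{diag}(v(x)-1)$ and $1$ refute any unsatisfiable instance with
size $N$ and weight $m$.

\subsection{Main results}

\begin{theorem}\label{th:general}
For all $\varepsilon>0$, $a\ge1$ and $\ell$ there is $b$ such that the
following holds for large $N$ and every $\Delta\ge1$. Suppose that in a random
constraint system
\begin{enumerate}
\item[(i)] the expected number of constraints is at most $N^{1/b}$;
\item[(ii)] every candidate is a solution with probability at least
$\exp(-\ln^aN)$;
\item[(iii)] $\rho(x,y)\le1+\ln^{-b}N$ for all but at most $\Delta N$ ordered
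pairs $(x,y)$.
\end{enumerate}
Then every refuter of cost at most $N^{1-\varepsilon}/\Delta$ succeeds with
probability $O(1/\ln N)$.
\end{theorem}

Thus, in these models, the saving over exhaustive search is at most
$N^\varepsilon$ times the average number of candidates correlated with a given
one. For dominating sets the constraints are dependent, and a separate
analysis gives a sharper bound.

\begin{theorem}\label{th:dom}
Fix $d\ge2$, $c_0,\delta>0$ and $\ell$, and suppose that $p<1$ and
$(1-p)^M\le c_0\ln^2n/n$. Every refuter which, with probability at least
$\delta$, certifies that $G_d(n,p)$ has no dominating set of size
$k=\lfloor\ln n\rfloor$ has cost at least $n^{k-O(\ln\ln n)}$.
\end{theorem}

Exhaustive search costs $\binom nkn^{O(1)}=n^{k-(1+o(1))\ln\ln n}$. If
$(1-p)^M=c_0\ln^2n/n$ with $c_0>1$, it succeeds with high probability
(Lemma~\ref{lem:unsat}). The optimal cost is then $n^{k-\Theta(\ln\ln n)}$ in
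each of the three models.

The following consequences of Theorem~\ref{th:general} are proved in
Appendix~\ref{app:cor}. The first has no hypothesis on weights. A
\textbf{semidefinite extended formulation of order $r$} is a fixed affine
section of the cone of $r\times r$ positive semidefinite matrices, with a
point for each candidate. Each instance supplies an affine objective whose
value at the point of $x$ is $v(x)$.

\begin{corollary}\label{cor:ef}
Assume (i)--(iii), with $b$ large enough in terms of $\varepsilon$ and $a$.
For every semidefinite extended formulation of order at most
$N^{1-\varepsilon}/\Delta$, the infimum of the objective is less than
$N^{-\varepsilon/8}$ with probability $1-O(1/\ln N)$.
\end{corollary}

\begin{corollary}\label{cor:sat}
For all $\varepsilon>0$, $a\ge1$ and $\ell$ there is $C_0$ with the following
property. Let $C_0\ln n\le K\le\sqrt n$. Consider $K$-SAT on $n$ variables, or
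vertex covers of size $\lfloor n/2\rfloor$ in a $K$-uniform hypergraph on $n$
vertices. Include each clause or hyperedge independently with a common
probability at most $1/2$, so that a candidate violates $\lambda\le n^a$
constraints in expectation. Then every refuter of cost at most
$2^{(1-\varepsilon)n}$ succeeds with probability $O(1/n)$.
\end{corollary}

For $\lambda\ge n$ these instances are unsatisfiable with high probability, by
the first moment. Logarithmic width is the setting of the exhaustive-search
hypothesis of \cite{Fang,FLX}, although here the constant $C_0$ grows as
$\varepsilon$ decreases. The corollary also shows that vertex cover, the
example of a correlated problem in \cite{ZWWX}, changes sides once its
hyperedges are large enough.

\section{Proof of Theorems \ref{th:general} and \ref{th:dom}}

In this section, we generate the random instance in two stages. We first draw
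a slightly more constrained \emph{base instance}, and then turn off a random
set of bits. Each candidate can be made a solution of the base instance by
turning off a small set of bits, its \emph{repair}. We show that refutation is
expensive whenever the repair of a random candidate is well spread, and then
construct such repairs.

\subsection{Repair systems}

Fix a base instance and a set $E$ of input positions. For $A\subseteq E$, let
$I_A$ be the instance obtained by turning off the bits in $A$. List its
constraints as
\[
C_1(A\cap E_1),\dots,C_m(A\cap E_m),
\]
where $E_j\subseteq E$ contains the positions on which the $j$th constraint
depends. The list includes $X$, and a deleted constraint is listed as another
copy of $X$. A \emph{$\zeta$-random} set contains each element independently
with probability $\zeta$.

\begin{definition}
Let $1\le t\le\tau$ be integers with $\tau\ge2$ and $|E|<2^\tau$. Let
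$0<\zeta\le1/2$, $2^{-\tau}\le\sigma\le1$ and $c>0$. A \textbf{repair system}
is a random pair $(x,R)$, with $x\in X$ and $R\subseteq E$, such that the
following hold for $\pi(J)=\Pr(J\subseteq R)$.
\begin{enumerate}
\item[(R1)] Always $|R|\le\tau$. For every $j$ we have $|R\cap E_j|\le t$, and
$x\in C_j(Y)$ whenever $R\cap E_j\subseteq Y\subseteq E_j$.
\item[(R2)] $\pi(J)\le(\zeta\tau^{-c})^{|J|}$ for $1\le|J|\le4t$.
\item[(R3)] $\pi(J)\le\sigma\zeta^{|J|}$ for $t<|J|\le4t$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop}
There is $c=c(\ell)$ such that, if a repair system exists and $Z\subseteq E$
is $\zeta$-random, then every refuter of cost $\chi\le1/\sigma$ satisfies
\[
\Pr(I_Z\text{ is refuted})\le\frac1\tau+m\,\tau^{ct}\sqrt{\chi\sigma}.
\]
\end{proposition}

Increasing $c$ weakens this statement, so we may treat the three models
separately. Throughout, $Z$ is independent of $(x,R)$. For a function $F$ on
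the subsets of $E$, put
\[
\partial_JF(B)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}F(B\cup I),
\quad\text{so that}\quad
F(B\cup U)=\sum_{J\subseteq U}\partial_JF(B).
\]
Note that $\partial_JF(B)=0$ if $J$ meets $B$.

\subsection{Semidefinite relaxations}

We expand a certificate in the bits of a repair and truncate the expansion, in
the spirit of pseudo-calibration \cite{BHK}. Approximating a semidefinite
factorization by squares of low degree is the approach of \cite{LRS}, and
noise also enters the lifting theorem of \cite{KL}. We need a form of these
ideas that loses nothing in the exponent and allows the blocks to depend on
the instance.

Define $z$ by $(1-z)^\tau=1-\zeta$, so that $\zeta/\tau\le z\le\zeta$. Let
$TF(B)=\E F(B\cup Z_0)$, where $Z_0$ is $z$-random. Then
$T^\tau F(B)=\E F(B\cup Z)$. Matrices carry the Frobenius norm.

\begin{lemma}\label{lem:bessel}
If $F$ takes values in a Euclidean space, then for every $B$,
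\[
\sum_Jz^{|J|}\|\partial_JTF(B)\|^2\le\max_A\|F(A)\|^2.
\]
\end{lemma}

\begin{proof}
We have $TF(B\cup I)=\E[F(B\cup Z_0)\prod_{e\in I}\mathbf 1_{e\in Z_0}/z]$.
Hence
\[
\partial_JTF(B)=\E\Big[F(B\cup Z_0)\prod_{e\in J}
\frac{\mathbf 1_{e\in Z_0}-z}{z}\Big].
\]
These products are orthogonal, with squared norms at most $z^{-|J|}$. Apply
Bessel's inequality.
\end{proof}

The next rescaling is a variant of those in \cite{BDP,LRS}.

\begin{lemma}\label{lem:scale}
Let $(P_i)$ and $(Q_x)$ be finite families of positive semidefinite
$r\times r$ matrices with $\Tr P_iQ_x\le W$. They can be replaced by positive
semidefinite matrices with the same values $\Tr P_iQ_x$ and with
$\Tr P_i\le W$, $\Tr Q_x\le r$. Also, a real matrix of rank at most $r$ with
entries in $[-W,W]$ can be written as $\langle v_i,w_x\rangle$ with
$\|v_i\|\le W$ and $\|w_x\|\le\sqrt r$.
\end{lemma}

\begin{proof}
Compress all matrices to the sum of the ranges of the $Q_x$, of dimension
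$r'\le r$. The case $r'=0$ is trivial. Choose $\Sigma$ of maximum determinant
in the convex hull of the $Q_x$. Replacing $P_i$ by
$\Sigma^{1/2}P_i\Sigma^{1/2}$ and $Q_x$ by $\Sigma^{-1/2}Q_x\Sigma^{-1/2}$, we
may assume that $\Sigma$ is the identity. Then $\Tr P_i=\Tr P_i\Sigma\le W$.
The derivative of $\det((1-\eta)\Sigma+\eta Q_x)$ at $\eta=0$ is
$\Tr Q_x-r'$, and it is nonpositive by maximality.

For the last statement, take any factorization in $\mathbb R^r$ and apply this
argument to $v_iv_i^{\mathsf T}$ and $w_xw_x^{\mathsf T}$, with $W^2$ in place
of $W$. The transformations act linearly on the vectors and preserve
$\langle v_i,w_x\rangle$.
\end{proof}

We now treat one term of a certificate. The essential point is that the
numbers $\alpha(J)$ below do not depend on the candidate.

\begin{lemma}\label{lem:block}
Let $Q=Q_C$ be a block of a relaxation of size $r$. Let $P(A)\succeq0$ be
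defined on the subsets $A$ of a finite set $E'$, with $|\Tr P(A)Q(x)|\le W$
for all $A$ and $x$. Put $H_x(B)=\Tr\big(T^\tau P(B)\,Q(x)\big)$. There are
numbers $\alpha(J)\ge0$ with $\sum_Jz^{|J|}\alpha(J)^2\le1$ such that, for all
$x$ and all $U\subseteq E'$ with $|U|\le\tau$,
\begin{align}
\sum_{J\subseteq U,\ 2t<|J|\le3t}|\partial_JH_x(\varnothing)|
&\le\operatorname{err}(U),\label{eq:high}\\
\sum_{J\subseteq U,\ |J|\le2t}\partial_JH_x(\varnothing)
&\ge-\operatorname{err}(U)\quad\text{if }x\in C,\label{eq:low}
\end{align}
where
\[
\operatorname{err}(U)=(4\tau)^{3t}W\sqrt r\,
\Big(4\tau\sum_{J\subseteq U,\ t<|J|\le3t}\alpha(J)+4^{-\tau}\sqrt r\Big).
\]
\end{lemma}

\begin{proof}
We construct $\alpha_0,\dots,\alpha_\tau$, each satisfying
$\sum_Jz^{|J|}\alpha_i(J)^2\le1$, and let $\alpha$ be their average. Then
$\alpha$ satisfies the same bound, and $2\sum_i\alpha_i\le4\tau\alpha$.

\medskip\noindent\textbf{Case 1: $x\notin C$.}
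On these candidates the matrix $\Tr P(A)Q(x)$ has rank at most $r$. Write it
as $\langle v(A),w_x\rangle$ by Lemma~\ref{lem:scale}, and put
$\alpha_\tau(J)=\|\partial_JT^\tau v(\varnothing)\|/W$.
Lemma~\ref{lem:bessel}, applied to $T^{\tau-1}v$, gives the required bound on
$\alpha_\tau$. Since
$|\partial_JH_x(\varnothing)|\le W\sqrt r\,\alpha_\tau(J)$, we obtain
\eqref{eq:high}.

\medskip\noindent\textbf{Case 2: $x\in C$.}
By Lemma~\ref{lem:scale}, assume that $\Tr P(A)\le W$ for all $A$ and
$\Tr Q(x)\le r$ for all $x\in C$. We alternately smooth $P$ and subtract a
square. Put $P_0=P$, $b_i=4^{-i}W$, and
\[
F_i=\frac{TP_i}{\sqrt{b_i}},\qquad P_{i+1}=TP_i-F_i^2\qquad(0\le i<\tau).
\]
The map $y\mapsto y-y^2/b_i$ sends $[0,b_i]$ into $[0,b_i/4]$. By induction
the eigenvalues of $P_i(A)$ lie in $[0,b_i]$. Both $F_i^2$ and $P_{i+1}$
therefore lie between $0$ and $TP_i$ in the semidefinite order. Consequently
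$\Tr P_i$, $\Tr P_iQ(x)$ and $\Tr F_i^2Q(x)$ are everywhere at most $W$. Also,
\begin{equation}\label{eq:squares}
T^\tau P=\sum_{i=0}^{\tau-1}T^{\tau-1-i}(F_i^2)+P_\tau .
\end{equation}

Let $Y_i$ be the union of $\tau-1-i$ independent $z$-random sets, and put
\[
\alpha_i(J)=W^{-1/2}\,\E\|\partial_JF_i(Y_i)\|.
\]
Since $\|P_i/\sqrt{b_i}\|^2\le\Tr P_i\le W$, Lemma~\ref{lem:bessel} and
Jensen's inequality give the required bound on $\alpha_i$.

The $i$th term of \eqref{eq:squares} contributes $\E\|u(B)\|^2$ to $H_x(B)$,
where $u(B)=F_i(B\cup Y_i)Q(x)^{1/2}$. Writing
$u_J=\partial_Ju(\varnothing)$, we have
\[
\|u_J\|\le2^{|J|}\sqrt W,\qquad \E\|u_J\|\le\sqrt{rW}\,\alpha_i(J),
\]
and
\[
\partial_J(\|u\|^2)(\varnothing)
=\sum_{J_1\cup J_2=J}\langle u_{J_1},u_{J_2}\rangle .
\]
The pairs $J_1,J_2\subseteq U$ with $|J_1|,|J_2|\le t$ do not occur in
\eqref{eq:high}. They all occur in \eqref{eq:low}, where their sum is
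$\|\sum_{J\subseteq U,|J|\le t}u_J\|^2\ge0$. In every other pair that occurs,
one set has size in $(t,3t]$. Since $U$ has at most $(2\tau)^{3t}$ subsets of
size at most $3t$, these pairs have expected total absolute value at most
\[
2(4\tau)^{3t}W\sqrt r\sum_{J\subseteq U,\ t<|J|\le3t}\alpha_i(J).
\]
Finally, $0\le\Tr P_\tau Q(x)\le4^{-\tau}Wr$, so the last term of
\eqref{eq:squares} changes either sum by at most $(4\tau)^{3t}4^{-\tau}Wr$.
Summing over $i$ proves both inequalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop} for relaxations]
Put $\omega_s=z^{-s}\sum_{|J|=s}\pi(J)^2$. We have
$\sum_{|J|=s}\pi(J)\le\tau^s$ and $z\ge\zeta/\tau$. For $c\ge5$, conditions
(R2) and (R3) thus give
\begin{equation}\label{eq:omega}
\sum_{s=1}^{3t}\omega_s\le\tau^{-2},\qquad
\sum_{s=t+1}^{4t}\omega_s\le2\sigma\tau^{8t}.
\end{equation}

Let $\mathcal G$ be the set of $A$ for which $I_A$ is refuted with weight $W$.
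Choose certificates $P_j(A)$ for $A\in\mathcal G$, and put $P_j(A)=0$
otherwise. Let $H_{j,x}$ be the result of applying $T^\tau$ to
$A\mapsto\Tr P_j(A)Q_{C_j(A\cap E_j)}(x)$, and let
$g=T^\tau\mathbf 1_{\mathcal G}$. Then $\sum_jH_{j,x}=-g$ for every $x$.
Define
\[
\Phi(F)=\sum_{J\subseteq R,\ |J|\le3t}\partial_JF(\varnothing).
\]
By Lemma~\ref{lem:bessel}, the Cauchy--Schwarz inequality and
\eqref{eq:omega},
\begin{equation}\label{eq:g}
-\sum_j\E\,\Phi(H_{j,x})
=g(\varnothing)+\sum_{1\le|J|\le3t}\pi(J)\partial_Jg(\varnothing)
\ge\Pr(Z\in\mathcal G)-\frac1\tau .
\end{equation}
It remains to bound each $\E\,\Phi(H_{j,x})$ from below.

Fix $j$. For each $Y\subseteq E_j$, apply Lemma~\ref{lem:block} on
$E'=E\setminus E_j$ to the constraint $C_j(Y)$ and the function
$P_j(Y\cup\cdot)$. Denote the resulting objects by $H^Y_x$, $\alpha_Y$ and
$\operatorname{err}_Y$. From now on let $Y$ be a $\zeta$-random subset of
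$E_j$, and write $I=R\cap E_j$ and $U=R\setminus E_j$. Then
\[
\Phi(H_{j,x})=\sum_{\substack{J\subseteq U\\|J|\le3t}}\
\sum_{\substack{L\subseteq I\\|L|\le3t-|J|}}\ \sum_{K\subseteq L}
(-1)^{|L\setminus K|}\,\E_Y\,\partial_JH_x^{Y\cup K}(\varnothing).
\]
If $|J|\le2t$, every $L\subseteq I$ is allowed, and the two inner sums
collapse to the term $K=I$. By (R1) we have $x\in C_j(Y\cup I)$, so
\eqref{eq:low} applies. If $|J|>2t$, each $K$ occurs at most $2^t$ times, and
we use \eqref{eq:high}. Therefore
\begin{equation}\label{eq:phi}
\Phi(H_{j,x})\ge-2^{t+1}\sum_{K\subseteq I}\E_Y\operatorname{err}_{Y\cup K}(U)
=-2^{t+1}\,\E_Y\big[w_R(Y)\operatorname{err}_Y(U)\big],
\end{equation}
where $w_R(Y)=\sum_{K\subseteq R\cap Y}\zeta^{-|K|}$. The equality holds
because the law of $Y\cup K$ has density
$\mathbf 1_{K\subseteq Y}\zeta^{-|K|}$ with respect to the law of $Y$.

We have $\E_Yw_R(Y)\le2^t$. For an independent copy $R'$ of $R$,
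\[
\E_Y[w_R(Y)w_{R'}(Y)]
=\sum_{K\subseteq R\cap E_j}\ \sum_{K'\subseteq R'\cap E_j}\zeta^{-|K\cap K'|}
\le4^tz^{-|R\cap R'\cap E_j|}.
\]
Let $J$ range over the subsets of $E\setminus E_j$ with $t<|J|\le3t$. The
Cauchy--Schwarz inequality in $(Y,J)$ gives
\begin{align*}
\Big(\E_Y\sum_J\alpha_Y(J)\,\E_R[w_R(Y)\mathbf 1_{J\subseteq R}]\Big)^2
&\le\E_Y\sum_Jz^{-|J|}\big(\E_R[w_R(Y)\mathbf 1_{J\subseteq R}]\big)^2\\
&\le4^t\,\E_{R,R'}\sum_{J\subseteq R\cap R'}z^{-|J|-|R\cap R'\cap E_j|}\\
&\le4^t\sum_{s=t+1}^{4t}\omega_s .
\end{align*}
In the last step, the sets $J\cup(R\cap R'\cap E_j)$ are distinct subsets of
$R\cap R'$ with sizes in $(t,4t]$. Since $r\le1/\sigma$ and
$2^{-\tau}\le\sigma$, we also have $4^{-\tau}\sqrt r\le\sqrt\sigma$. Taking
expectations in \eqref{eq:phi} and using \eqref{eq:omega}, we get
\[
\E\,\Phi(H_{j,x})\ge-\tau^{O(t)}W\sqrt{r\sigma},
\]
with an absolute implied constant. Together with \eqref{eq:g}, this proves the
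proposition for relaxations.
\end{proof}

\subsection{Constant-depth circuits}

We follow the method of Chukhin \cite{Chu}, who builds on \cite{Ros08} by
tracing monomials through a circuit and bounding them with Fourier tails. We
use Tal's theorem \cite{Tal} in the following form. If a Boolean function $g$
has a depth-$\ell$ circuit of size at most $2^\tau$, then its Fourier
coefficients under the uniform measure satisfy
\[
\sum_{|S|\ge w}\widehat g(S)^2\le2\cdot2^{-w/\tau_0}\qquad(w\ge1),
\]
where $\tau_0=C_\ell\tau^\ell$ and $C_\ell\ge1$ depends only on $\ell$.
Consequently, for $s\ge1$,
\[
\sum_S\binom{|S|}s\widehat g(S)^2
\le2\sum_{w\ge s}\binom{w-1}{s-1}2^{-w/\tau_0}
=2(2^{1/\tau_0}-1)^{-s}\le2(2\tau_0)^s .
\]

\begin{proof}[Proof of Proposition~\ref{prop} for constant depth]
View the circuit as a function of $A\subseteq E$. For each gate and each $i$,
call the AND or OR of its first $i$ inputs a \emph{prefix}. There are at most
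$\chi\le2^\tau$ prefixes. Tal's theorem applies to each prefix $g$ and to its
restrictions.

Generate $Z$ as a uniformly random subset of a $2\zeta$-random set $U$. The
integer $D_J=\partial_Jg(Z\setminus J)$ is independent of the event
$J\subseteq U$. Given $U\supseteq J$, we have
$\E D_J^2=4^{|J|}\sum_{S\supseteq J}\widehat{g_U}(S)^2$, where $g_U$ is the
restriction of $g$ to subsets of $U$. Hence
\begin{equation}\label{eq:ac}
\sum_{|J|=s}\zeta^s\Pr(\partial_Jg(Z)\ne0)
\le2^{-s}\,\E\sum_{J\subseteq U,\ |J|=s}D_J^2\le2(4\tau_0)^s .
\end{equation}

Let $\deg g$ be the degree of the multilinear polynomial
$B\mapsto g(Z\cup B)$ on the subsets of $R$. Its coefficients are the
$\partial_Jg(Z)$ with $J\subseteq R$. Inputs have degree at most one, and the
degree of an AND or OR of two functions is at most the sum of their degrees.
So either all prefixes have degree at most $t$, or some prefix has degree in
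$(t,2t]$. If $I_Z$ is refuted, the output has positive degree, because
$I_{Z\cup R}$ has a solution. By \eqref{eq:ac}, (R2) and (R3),
\[
\Pr(I_Z\text{ is refuted})\le\sum_{s=1}^t2(4\tau_0\tau^{-c})^s
+\chi\sigma\sum_{s=t+1}^{2t}2(4\tau_0)^s .
\]
Since $\chi\sigma\le1$, this gives the proposition for large $c$.
\end{proof}

\subsection{Monotone circuits}

We use Razborov's approximation method \cite{Raz} in the form developed in
\cite{Ros14,CKR}. It relies on the robust sunflower lemma \cite{ALWZ,BCW}:
there is a constant $B_0$ such that, for $0<\zeta,\eta\le1/2$, every family of
at least $(B_0\ln(s/\eta)/\zeta)^s$ sets of size $s\ge1$ admits a set $K$,
properly contained in a member, for which $Z\cup K$ contains a member with
probability greater than $1-\eta$.

\begin{proof}[Proof of Proposition~\ref{prop} for monotone circuits]
Let $f(A)=0$ if $I_A$ is refuted, and $f(A)=1$ otherwise. By De Morgan's laws,
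$f$ has a monotone circuit with at most $\chi$ gates, and we may assume that
its output is a gate. Always $f(R)=1$. Put $\eta=\sigma2^{-2t\tau}$ and
$\tau_1=\max\{2,B_0\ln(2t/\eta)\}=O(\tau^2)$.

To \emph{close} a monotone function $g$, repeat the following as long as
possible. If $|J|\le2t$, $g(J)=0$ and $\Pr(g(Z\cup J)=0)<\eta$, replace $g(A)$
by $g(A)\vee\mathbf 1_{J\subseteq A}$. There are at most $2^{2t\tau}$ steps,
so the value at $Z$ changes with probability at most $\sigma$. A closed
function has fewer than $(\tau_1/\zeta)^s$ minterms of each size $1\le s\le2t$.
Otherwise it would accept the set $K$ from the sunflower lemma, which is
properly contained in a minterm.

Approximate each input by itself. At each gate, apply its operation to the two
approximations, close the result, and discard the minterms of size greater
than $t$. All minterms that arise have size at most $2t$. By (R3), discarding
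changes the value at $R$ with probability at most $2\sigma\tau_1^{2t}$. Let
$\tilde f$ be the approximation at the output. Closing only increases values
and discarding only decreases them, so
\[
\Pr(\tilde f(Z)>f(Z))\le\chi\sigma,\qquad
\Pr(\tilde f(R)=0)\le2\chi\sigma\tau_1^{2t}.
\]
If $\tilde f\equiv1$, then $\Pr(f(Z)=0)\le\chi\sigma$. Otherwise (R2) gives
$\Pr(\tilde f(R)=1)\le\sum_{s\ge1}(\tau_1\tau^{-c})^s\le1/2$ for large $c$,
and hence $4\chi\sigma\tau_1^{2t}\ge1$. In both cases
$\Pr(f(Z)=0)\le4\chi\sigma\tau_1^{2t}$, which completes the proof of
Proposition~\ref{prop}.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}

Put $h=\ln N$. Costs are at least one, so we may assume that
$\Delta\le N^{1-\varepsilon}$. Let the base instance contain each $C$
independently with probability $2p_C$. Let $E$ be its set of constraints, and
let $\zeta=1/2$. Then $I_Z$ has the required distribution. The sets $E_j$ are
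singletons, apart from the empty set for the trivial constraint, and
$m=|E|+1$.

Let $\cV(x)\subseteq E$ be the set of constraints violated by $x$. By (ii),
$\E|\cV(x)|\le2h^a$. By \eqref{eq:ratio},
$\E|\cV(x)\cap\cV(y)|\le2\ln\rho(x,y)$. Let $q(J)$ be the fraction of
candidates $x$ with $J\subseteq\cV(x)$. Since constraints are sampled
independently, (iii) gives, for $s\ge1$,
\[
\E\sum_{|J|=s}q(J)^2=\frac1{N^2}\sum_{x,y}\E\binom{|\cV(x)\cap\cV(y)|}s
\le\mu_s:=(2h^{-b})^s+\frac\Delta N(2h^a)^s .
\]
This is the only use of solution independence.

Call $x$ \emph{bad} if $|\cV(x)|>h^{a+1}$, or if $\cV(x)$ contains a set $J$
of some size $s\ge1$ with $q(J)>2^sh\mu_s$. For a given $s$, the fraction of
candidates of the second kind is at most $\sum_{|J|=s}q(J)^2/(2^sh\mu_s)$. The
expected fraction of bad candidates is therefore at most $3/h$. With
probability $1-O(1/h)$, at most half of the candidates are bad and
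$|E|\le hN^{1/b}$. Fix such a base instance.

Choose $x$ uniformly among the candidates that are not bad, and let
$R=\cV(x)$. For $|J|=s\ge1$ we have $\pi(J)\le2^{s+1}h\mu_s$. Thus, for large
$N$,
\begin{equation}\label{eq:csp}
\frac{\pi(J)}{\zeta^s}\le h^{(2-b)s}+\frac\Delta Nh^{(a+2)s}.
\end{equation}
Set
\[
\tau=\lceil h^{a+1}\rceil,\qquad
t=\Big\lceil\frac h{(b-2)\ln h}\Big\rceil,\qquad
\sigma=\frac{2\Delta}Nh^{4(a+2)t}.
\]
Then (R1) holds, and $N^{1/(b-2)}\le h^t\le hN^{1/(b-2)}$. The lower bound on
$h^t$ and \eqref{eq:csp} give (R3). The upper bound shows that
$\tau^{O(t)}\le N^{O(1/b)+o(1)}$, where the implied constants depend only on
$a$ and $\ell$. Since $\Delta/N\le N^{-\varepsilon}$, a sufficiently large $b$
ensures that \eqref{eq:csp} implies (R2), and that
\[
\sigma\le\chi\sigma\le N^{-\varepsilon+O(1/b)+o(1)}\le1 .
\]
Also $|E|<2^\tau$ and $\sigma\ge1/N\ge2^{-\tau}$. Proposition~\ref{prop}
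bounds the conditional probability of refutation by
\[
\frac1\tau+N^{-\varepsilon/2+O(1/b)+o(1)},
\]
which is $O(1/h)$ for large $b$. This proves Theorem~\ref{th:general}.\qed

\subsection{Proof of Theorem \ref{th:dom}}

Now put $h=\ln n$ and $\beta=\binom{n-2}{d-2}$, so that $M\le k\beta$. Implied
constants may depend on $d,c_0,\delta,\ell$. Define $\zeta$ and $p_0$ by
\[
1-\zeta=e^{-1/(\beta h)},\qquad(1-p_0)(1-\zeta)=1-p .
\]
For large $n$, the hypothesis on $p$ gives
\[
\frac1{2\beta h}\le\zeta\le\frac12,\qquad1-p_0\le e^{-1/(2\beta)},\qquad
(1-p_0)^M\le\frac{ec_0h^2}n .
\]
The base instance is $G_0=G_d(n,p_0)$, and $E=\binom Vd$. Then $I_Z=G_0\cup Z$
is distributed as $G_d(n,p)$. The constraint of $u$ depends on the set $E_u$
of $d$-sets containing $u$, and $m=n+1$. The following routine estimate is
proved in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:nonnbr}
There are $\theta\in(0,1)$ and $C_1\ge1$, depending only on $d$, such that
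with high probability every nonempty $B\subseteq V$ has at most
$\max\{\theta^{|B|}n,\,C_1h\}$ vertices outside $\bigcup_{v\in B}N[v]$ in
$G_0$.
\end{lemma}

Let $\cV(S)$ be the set of vertices not dominated by $S$ in $G_0$, and put
$\Lambda=8ec_0h^2/\delta$. The expected fraction of $k$-sets with
$|\cV(S)|>\Lambda$ is at most $\delta/8$, so this fraction exceeds $1/2$ with
probability at most $\delta/4$. We can therefore fix $G_0$ for which the
fraction is at most $1/2$, Lemma~\ref{lem:nonnbr} holds, and $I_Z$ is refuted
with probability at least $\delta/2$.

Choose $S$ uniformly among the $k$-sets with $|\cV(S)|\le\Lambda$. We have
$B\subseteq\cV(S)$ exactly when $S$ avoids $\bigcup_{v\in B}N[v]$. Hence
\begin{equation}\label{eq:undom}
\Pr(B\subseteq\cV(S))\le2\big(\theta^{|B|k}+(C_1h/n)^k\big).
\end{equation}
Assign to each $v\in\cV(S)$ a vertex $u_v\in S$, by running through $S$
cyclically in a fixed order. Choose pairwise disjoint $(d-2)$-sets $f_v$
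outside $S\cup\cV(S)$ uniformly at random, and let
\[
R=\big\{\{v,u_v\}\cup f_v:\ v\in\cV(S)\big\}.
\]
Every vertex lies in at most $\lceil\Lambda/k\rceil=O(h)$ members of $R$. Each
vertex $u$ is dominated by $S$ once the hyperedges in $R\cap E_u$ are added.

Let $|J|=s\ge1$. If $J\subseteq R$, each member of $J$ contains exactly one
vertex of $\cV(S)$, and these vertices are distinct. There are at most $d^s$
ways to designate them. Given the designation and $S$, the corresponding $s$
sets $f_v$ are prescribed. They take these values with probability at most
$\binom{\lfloor n/2\rfloor}{d-2}^{-s}\le(3^d/\beta)^s$. By \eqref{eq:undom}
and $\zeta\ge1/(2\beta h)$, for large $n$,
\begin{equation}\label{eq:domspread}
\frac{\pi(J)}{\zeta^s}\le h^{2s}\big(\theta^{sk}+(C_1h/n)^k\big).
\end{equation}

Choose an integer $t=O(h)$ with $t\ge\Lambda/k$ and $\theta^t\le1/n$, and set
\[
\tau=\lceil h^3\rceil,\qquad\sigma=2h^{8t}(C_1h/n)^k=n^{-k}h^{O(h)} .
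\]
Then $|E|<2^\tau$, $2^{-\tau}\le\sigma\le1$, and (R1) and (R3) hold. Condition
(R2) follows from \eqref{eq:domspread}, because $\theta^k=n^{-\Omega(1)}$ and
$n^{-k}h^{O(h)}\to0$. By Proposition~\ref{prop}, either $\chi>1/\sigma$ or
\[
\frac\delta2\le\frac1\tau+(n+1)\tau^{ct}\sqrt{\chi\sigma}.
\]
In both cases $\chi\ge n^kh^{-O(h)}=n^{k-O(\ln\ln n)}$. This proves
Theorem~\ref{th:dom}.\qed

\section{Conclusions}

Solution independence has computational consequences far beyond the need to
read the input. In the quantitative form of Theorem~\ref{th:general}, it makes
the repairs of different candidates nearly disjoint. This forces
constant-depth circuits, monotone circuits and semidefinite relaxations of
moderate weight to be almost as large as the search space. The same conclusion
holds for the dominating set instances for which the principle was proposed.

These results concern refutation in three specific models, and they do not
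bound the running time of arbitrary algorithms. We do not know whether the
dependence on the weight can be removed from the semidefinite bound. We also
leave open whether solution independence forces general resolution proofs to
have length $N^{1-o(1)}$.

\appendix

\section{Two estimates for random hypergraphs}\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:nonnbr}]
Let $B,B'$ be disjoint sets of sizes $s,w$. At least $sw\beta/d^2$ of the
$d$-sets meet both. So no hyperedge of $G_0$ meets both with probability at
most $e^{-\kappa sw}$, where $\kappa=1/(2d^2)$.

First take $s=1$ and $w=\lceil\theta_0n\rceil$. If $\theta_0<1$ is close
enough to $1$, then $n\binom nwe^{-\kappa w}\to0$. Next, for each $s\ge1$ take
$w=\lceil\max\{ne^{1-\kappa s/2},4h/\kappa\}\rceil$. The union bound for these
sizes is at most
\[
n^s(en/w)^we^{-\kappa sw}\le n^se^{-\kappa sw/2}\le n^{-s},
\]
and the sum over $s$ tends to zero. Thus, with high probability, the number of
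vertices in question is at most
\[
\max\big\{n\min\{\theta_0,e^{1-\kappa s/2}\},\ 4h/\kappa\big\}
\]
for every $B$ of size $s\ge1$. Considering $s<4/\kappa$ and $s\ge4/\kappa$
separately shows that the minimum is at most $\theta^s$ for
$\theta=\max\{\theta_0,1/e\}^{\kappa/4}$.
\end{proof}

\begin{lemma}\label{lem:unsat}
If $q=(1-p)^M=c_0\ln^2n/n$ with $c_0>1$ fixed, then with high probability
$G_d(n,p)$ has no dominating set of size $k$.
\end{lemma}

\begin{proof}
Fix $S$, order the vertices outside it, and consider one of them, $v$. Let
$\mathcal D$ be the event that $S$ dominates all earlier vertices, and
$\mathcal D'$ the event that it does so using only hyperedges that avoid $v$.
Then $\Pr(\mathcal D,\ v\text{ undominated})=q\Pr(\mathcal D')$.

Without the hyperedges through $v$, an earlier vertex is undominated with
probability $q^{1-O(1/n)}\le2q$. Condition on the hyperedges that contain $v$
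and meet $S$, and let $\nu$ be their number. They cover at most $d\nu$
vertices. By Harris's inequality, the conditional probability of $\mathcal D$
is at most $(1-2q)^{-d\nu}\Pr(\mathcal D')$. The variable $\nu$ is binomial
with mean $pM\le\ln n$, so $\E(1-2q)^{-d\nu}=1+o(1)$. Hence
$\Pr(v\text{ undominated}\mid\mathcal D)\ge(1-o(1))q$, uniformly in $v$. It
follows that $S$ dominates with probability at most
$\exp(-(c_0-o(1))\ln^2n)$. There are at most $\exp(\ln^2n)$ choices of $S$.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ef}]
Let $r$ be the order and $\gamma=N^{-\varepsilon/8}$. The factorization
theorem for semidefinite formulations \cite{GPT,LRS} gives fixed matrices
$Q_X(x)\succeq0$ of order $r+1$ such that $v(x)-\gamma=\Tr PQ_X(x)$ for some
$P\succeq0$ whenever the infimum is at least $\gamma$. Add the scalar blocks
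$Q_C(x)=-\mathbf 1_{x\notin C}$. The multipliers $P/\gamma$ and $1/\gamma$
then form a refutation. Except with probability $1/\ln N$, the instance has at
most $N^{1/b}\ln N$ constraints, and the weight is at most
$W=N^{1/b}\ln N/\gamma$. For $b\ge16/\varepsilon$ and large $N$ we have
$(r+1)W^2\le N^{1-\varepsilon/2}/\Delta$. Apply Theorem~\ref{th:general} with
$\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
In both problems $N=2^{n-o(n)}$. Take $b$ from Theorem~\ref{th:general} for
$\varepsilon/3$ and $a+1$. The expected number of constraints is at most
$3^K\lambda=2^{o(n)}$, and each candidate is a solution with probability at
least $e^{-2\lambda}$. This gives (i) and (ii).

Choose $\eta>0$ so that a Hamming ball of radius $\eta n$ has at most
$\Delta=2^{\varepsilon n/3}$ points. If $x,y$ are at distance at least
$\eta n$, then $y$ violates at most a fraction $(1-\eta/2)^K$ of the possible
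constraints violated by $x$. Thus $\ln\rho(x,y)\le2n^a(1-\eta/2)^K$, and (iii)
holds when $C_0$ is large enough. Finally,
$N^{1-\varepsilon/3}/\Delta\ge2^{(1-\varepsilon)n}$ for large $n$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for
the sunflower lemma. \emph{Ann. of Math.} 194, 2021.
\bibitem{Ama} K. Amano. $k$-Subgraph isomorphism on AC$^0$ circuits.
\emph{Comput. Complexity} 19, 2010.
\bibitem{BHK} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and
A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique
problem. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{BCW} T. Bell, S. Chueluecha and L. Warnke. Note on sunflowers.
\emph{Discrete Math.} 344, 2021.
\bibitem{BDP} J. Bri\"et, D. Dadush and S. Pokutta. On the existence of 0/1
polytopes with high semidefinite extension complexity. \emph{Math. Program.}
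153, 2015.
\bibitem{BR} J. Brown-Cohen and P. Raghavendra. Extended formulation lower
bounds for refuting random CSPs. arXiv:1911.02911.
\bibitem{CKR} B. Cavalar, M. Kumar and B. Rossman. Monotone circuit lower
bounds from robust sunflowers. \emph{Algorithmica} 84, 2022.
\bibitem{CLSS} T. Choudhury, N. Limaye, K. Sreenivasaiah and S. Srinivasan.
New and improved concrete lower bounds for orthogonal vectors.
arXiv:2607.23799.
\bibitem{Chu} N. Chukhin. Exhaustive search is hard to beat in constant depth
for hyperclique and orthogonal vectors. arXiv:2611.06231.
\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations
and their approximations via bounded independence. arXiv:2612.35578.
\bibitem{Fang} W. Fang, X. Li, J. Liu, J. Luo, Y. Tong and K. Xu.
Self-referential $K$-SAT and the finite analogue of G\"odel's incompleteness
theorem. arXiv:2607.01671.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of
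random satisfiability problems with planted solutions. \emph{STOC}, 2015.
\bibitem{FLX} Z. Fu, T. Liu and K. Xu. Some problems are relative-incomplete
and as hard as self-referential $K$-SAT. arXiv:2612.26054.
\bibitem{GPT} J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and
cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{KL} P. Kothari and A. Lin. Exponential lower bounds on semidefinite
programming relaxations for CSPs. arXiv:2612.02300.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares
lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{LRS} J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size
of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{Li} J. Li, S. Hu, X. Li and M. Yin. Constructing self-referential
instances for the clique problem. arXiv:2601.19393.
\bibitem{OAI} OpenAI. Exponential PSD rank of positively shifted matching
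matrices. Preprint, github.com/openai/math, 2026.
\bibitem{Raz} A. Razborov. Lower bounds on the monotone complexity of some
Boolean functions. \emph{Dokl. Akad. Nauk SSSR} 281, 1985.
\bibitem{Ros08} B. Rossman. On the constant-depth complexity of $k$-clique.
\emph{STOC}, 2008.
\bibitem{Ros14} B. Rossman. The monotone complexity of $k$-clique on random
graphs. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{Tal} A. Tal. Tight bounds on the Fourier spectrum of AC$^0$.
\emph{CCC}, 2017.
\bibitem{XZ} K. Xu and G. Zhou. SAT requires exhaustive search.
\emph{Front. Comput. Sci.} 19, 2025.
\bibitem{Zhou} G. Zhou. Self-referential instances of the dominating set
problem are irreducible. arXiv:2602.10559.
\bibitem{ZWWX} G. Zhou, B. Wang, J. Wang and K. Xu. Solution independence and
self-referential instances. arXiv:2605.02174.
\end{thebibliography}

\end{document}
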